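\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cx}{\mathring{x}}
\newcommand{\Refine}{\operatorname{Refine}}

\title{Accelerated Abs-Smooth Frank-Wolfe Method: Optimal Rates and the Size of the Piecewise Linear Sub-Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider methods that minimize a convex abs-smooth function over a compact convex set with one abs-linearization and one piecewise linear sub-problem per iteration. Tadinada, Pokutta and Walther proved the rate $\cO(1/N)$ after $N$ iterations. We improve it to the optimal $\cO(1/N^2)$ in expectation, and to a deterministic primal-dual gap of $\cO(\log^2N/N^2)$. The piecewise linear models need be neither convex nor underestimators, the sub-problems may be solved inexactly, and no growth condition is used. The acceleration comes from additional absolute values in the sub-problem. With $m$ of them, the expected error is $\cO(D^2/N^2)+\tO(W^2/(mN))$ on a set of diameter $D$ and Gaussian width $W$, and we show that the second term is optimal up to logarithms. In particular, $m=\tO(N\log V)$ gives the accelerated rate on every polytope with $V$ vertices, while $m=\Omega(N)$ is necessary already on the simplex.
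\end{abstract}

\section{Introduction}

The Frank-Wolfe algorithm \cite{FW56,Ja13} handles a constraint set by minimizing linear functions over it. For non-smooth objectives a linear model is too crude, but a piecewise linear one is often available. This is the case for the problem
\begin{equation}\label{eq:p}
\min_{x\in C} f(x),
\end{equation}
where $C\subseteq\rr^n$ is compact and convex with Euclidean diameter $D>0$, and $f$ is convex on $C$ and \emph{abs-smooth} \cite{Gr13}, that is, composed of smooth functions and $s$ absolute values. Algorithmic differentiation provides, at each point $\cx$, a piecewise linear model of such a function with error at most $\gamma\|x-\cx\|^2$.

The \emph{Abs-Smooth Frank-Wolfe algorithm} (ASFW) of Kreimeier, Pokutta, Walther and Woodstock \cite{KPWW} minimizes this model over a contracted copy of $C$ in each iteration. The main theorem of Tadinada, Pokutta and Walther \cite[Theorem~3.11]{TPW} bounds its primal-dual gap after $N$ iterations by
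\begin{equation}\label{eq:old}
\frac{4\mathcal C_f}{N+1}(1+\epsilon)\le\frac{8\gamma D^2}{N+1}(1+\epsilon).
\end{equation}
Here $\mathcal C_f$ is a curvature constant and $\epsilon\ge0$ measures the inexactness of the sub-problem solver. They obtain the same bound for a heavy ball variant, whose $N$-th sub-problem contains up to $sN$ absolute values.

Faster rates are known in neighboring settings. Conditional gradient sliding \cite{LZ16} attains the accelerated rate in the number of gradients, though not in the number of sub-problems. Vladarean, Doikov, Jaggi and Flammarion \cite{VDJF} extend it to monotone convex functions of smooth convex maps, whose models are convex underestimators. Accelerated prox-linear methods \cite{DP19,GN} solve proximal sub-problems with convex models, and their bounds carry extra terms when the model is not an underestimator. For smooth objectives, Frank-Wolfe methods also benefit from sharpness or complementarity conditions \cite{Po26,Ga25}. Oracle complexities that are logarithmic in the accuracy are possible if they may depend on the dimension \cite{Log}.

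We show that \eqref{eq:old} can be improved by an order of $N$ without such conditions. An iteration still consists of one abs-linearization and one piecewise linear minimization over $C$, but we add to the model a convex piecewise linear term with $m$ absolute values. Below, $W$ is the Gaussian width of $C-C$ and $\tO$ hides logarithmic factors.
\begin{enumerate}
\item On every $C$, with $m=\cO(n\log(nN))$, the expected primal gap is $\cO(\gamma D^2/N^2)$, which is optimal. A deterministic variant certifies a gap of $\cO(\gamma D^2\log^2N/N^2)$. For this $m$ the sub-problem essentially emulates a proximal step.
\item Much smaller sub-problems can suffice. For every $m\ge1$ the expected primal gap is
\begin{equation}\label{eq:new}
\cO\Big(\frac{\gamma D^2}{N^2}\Big)+\tO\Big(\frac{\gamma W^2}{mN}\Big).
\end{equation}
On a polytope with $V$ vertices, the accelerated rate therefore needs only $s+\tO(N\log V)$ absolute values. This grows with $N$ essentially as in the heavy ball variant.
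\item The second term of \eqref{eq:new}, capped at $\gamma D^2/N$, is optimal up to logarithms. In particular, sub-problems of bounded size do not admit a dimension-free rate better than $1/N$.
\item If the models are convex, or if $f$ is convex on a sufficiently large neighborhood of $C$, then sub-problems with $s$, respectively $\tO(s)$, absolute values give the optimal number of abs-linearizations together with a nearly optimal number of sub-problems.
\end{enumerate}

Several ingredients are borrowed. The outer loop is a contracting proximal method \cite{DN20}, and solving its steps accurately at a logarithmic cost is the Catalyst approach \cite{LMH15}. The randomized variant debiases proximal points by multilevel Monte Carlo, following Asi et al.\ \cite{ACJJS} and Carmon, Jambulapati, Jin and Sidford \cite{CJJS}; the latter introduced its use for removing that logarithm. The piecewise linear approximation of the square is Yarotsky's \cite{Ya17}, see also \cite{BN01}. Sketching a quadratic term while keeping the linear term exact is the idea of Pilanci and Wainwright \cite{PW16}. Our lower bound extends the sparsity argument of Jaggi \cite{Ja13} and Lan \cite{La13}. What we add are inner methods that work with non-convex two-sided models and piecewise linear sub-problems only, and the resulting matching bounds in $m$.

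Section~\ref{sec:abs} recalls the function class. Section~\ref{sec:alg} presents the algorithm and proves the upper bounds, and Section~\ref{sec:lower} contains the lower bounds.

\section{Abs-Smooth functions}\label{sec:abs}

\begin{definition}[Abs-smooth functions]
A function $f:\rr^n\to\rr$ is \emph{abs-smooth} with $s$ switching variables if it is evaluated as
\[
z_i=F_i(x,z_1,\dots,z_{i-1},|z_1|,\dots,|z_{i-1}|)\quad(i=1,\dots,s),\qquad f(x)=\varphi(x,z),
\]
with continuously differentiable $F_1,\dots,F_s$ and $\varphi$.
\end{definition}

We fix one such representation. The \emph{piecewise linearization} $f_{PL,\cx}$ is obtained by replacing $F_1,\dots,F_s,\varphi$ by their first-order Taylor polynomials at the arguments belonging to $x=\cx$, while keeping the absolute values. Computing it counts as one \emph{abs-linearization}. We measure the size of piecewise linear functions as follows.

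\begin{definition}[Order]\label{def:order}
A function $g:\rr^n\to\rr$ is piecewise linear of \emph{order} at most $m$ if
\[
g(x)=g_0+a^Tx+b^T|z|,\qquad z=z_0+Zx+L|z|\in\rr^m,
\]
with $L$ strictly lower triangular. A \emph{sub-problem of order $m$} is the minimization of such a function over $C$.
\end{definition}

The model $f_{PL,\cx}$ has order at most $s$, as one sees by eliminating the terms linear in $z$ through forward substitution. Orders are subadditive under sums and do not increase under affine substitutions. Since $z$ is determined by $Zx$, every function of order at most $m$ can be written as
\begin{equation}\label{eq:ridge}
g(x)=a^Tx+\hat g(Zx),\qquad Z\in\rr^{m\times n}.
\end{equation}

\begin{example}[Models of convex functions]\label{ex}
The convex function $f(x)=|x^3|$ has the model $f_{PL,1}(x)=|3x-2|$, which exceeds $f$ at $x=0$. The convex function $f(x)=x\cdot\max(x,0)$ has the model $f_{PL,-1}(x)=-\max(x,0)$, which is not convex.
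\end{example}

\begin{theorem}
If the functions in the representation of $f$ have locally Lipschitz derivatives, then for every compact convex $C$ there is $\gamma>0$ with
\begin{equation}\label{eq:approx}
|f(x)-f_{PL,\cx}(x)|\le\gamma\|x-\cx\|^2\qquad\text{for all }x,\cx\in C.
\end{equation}
\end{theorem}
\begin{proof}
This is \cite[Proposition~1]{Gr13}; see also \cite[Theorem~2.3]{TPW}.
\end{proof}

Inequality \eqref{eq:approx} is also what guarantees $\mathcal C_f\le2\gamma D^2<\infty$ in \cite{TPW}. From now on we assume that $f$ is convex on $C$ and satisfies \eqref{eq:approx}. We fix a minimizer $x^*$ of \eqref{eq:p} and write $h(x)=f(x)-f(x^*)$.

\section{The accelerated Abs-Smooth Frank-Wolfe algorithm and its analysis}\label{sec:alg}

The usual proof of acceleration evaluates the model at $(1-\alpha)x+\alpha x^*$. If the model is not an underestimator, it may exceed $f$ there by $\gamma\alpha^2D^2$, and these errors add up to order $1/N$. We therefore compare with proximal points, which are close to the point of linearization, and control the errors in these points separately.

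\subsection{The algorithm}

The term that we add to the model is a piecewise linear substitute for the squared norm.

\begin{definition}[Stabilizer]\label{def:stab}
Let $\delta>0$. An \emph{$(m,\delta)$-stabilizer} is a convex piecewise linear function $Q$ of order at most $m$ with
\[
\|d\|^2\le Q(d)\le1.01\|d\|^2+\delta\qquad\text{for all }d\in C-C.
\]
\end{definition}

The constant $Q\equiv D^2$ is a $(0,D^2)$-stabilizer. Better ones are constructed in Lemma~\ref{l:stab}. We use the weights of \cite{TPW} and two constants,
\[
A_t=(t+1)(t+2),\qquad\alpha_t=\frac2{t+2},\qquad\lambda=1600\gamma,\qquad\kappa=\frac1{400}.
\]
Thus $A_{-1}=0$, $A_t(1-\alpha_t)=A_{t-1}$ and $A_t\alpha_t^2\le4$.

The method runs for $T\ge2$ rounds. Round $t$ starts with an iterate $x_t\in C$ and a center $y_t\in\rr^n$, which need not be feasible. For $u,v\in C$ put $X_t(v)=(1-\alpha_t)x_t+\alpha_tv\in C$ and
\[
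\phi_t(v)=\frac{A_t}\lambda f(X_t(v)),\qquad
\psi_{t,u}(v)=\frac{A_t}\lambda f_{PL,X_t(u)}(X_t(v)).
\]
Then $\phi_t$ is convex on $C$, and \eqref{eq:approx} gives
\begin{equation}\label{eq:model}
|\phi_t(v)-\psi_{t,u}(v)|\le\kappa\|v-u\|^2.
\end{equation}
Algorithm~\ref{alg:refine} improves an approximate minimizer $u$ of
\[
\Phi_t(v)=\phi_t(v)+\|v-y_t\|^2
\]
over $C$. We call each pass through its loop an \emph{iteration}. It requires one abs-linearization at a point of $C$ and one sub-problem of order $s+m$. As in \cite{TPW}, the tolerance refers to the global minimum of the sub-problem, and $\epsilon=0$ means exact solution. We regard the solver as an arbitrary fixed map from sub-problems and tolerances to admissible answers.

\begin{algorithm}[ht]
\caption{$\Refine_t(u,K)$}\label{alg:refine}
\begin{algorithmic}[1]
\REQUIRE $u\in C$, integer $K\ge1$, $(m,\delta)$-stabilizer $Q$, $\epsilon\ge0$.
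\STATE $w_0\leftarrow u$
\FOR{$i=0$ \textbf{to} $K-1$}
\STATE With $\beta_i=2/(i+2)$, find $\bar v_i\in C$ such that $M_i(\bar v_i)\le\min_CM_i+\epsilon\beta_i^2\delta$, where
\[
M_i(v)=\psi_{t,w_i}\big(w_i+\beta_i(v-w_i)\big)+2\beta_i\langle w_i-y_t,v-w_i\rangle+(1+\kappa)\beta_i^2Q(v-w_i)
\]
\STATE $w_{i+1}\leftarrow(1-\beta_i)w_i+\beta_i\bar v_i$
\ENDFOR
\RETURN $w_K$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} calls this routine at increasing levels of accuracy. Its parameters are
\[
J=\lceil\log_2T\rceil,\qquad K_j=\Big\lceil\frac{5\cdot2^jJT\delta}{D^2}\Big\rceil,\qquad
\pi_j=\begin{cases}2^{-j},&1\le j<J,\\2^{1-J},&j=J.\end{cases}
\]
The deterministic variant runs through all levels. The randomized variant stops at a random level and corrects the center for the omitted ones. Its levels $j_0,\dots,j_{T-1}$ are drawn in advance, subject to the budgets
\begin{equation}\label{eq:budget}
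\sum_{t<T}(j_t+1)\le12T,\qquad
\sum_{t<T}\sum_{j=1}^{j_t+1}K_j\le16T+160J^2T^2\frac\delta{D^2}.
\end{equation}

\begin{algorithm}[ht]
\caption{Accelerated ASFW, deterministic (D) or randomized (R)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x_0\in C$, $T\ge2$, $(m,\delta)$-stabilizer $Q$, $\epsilon\ge0$.
\STATE $y_0\leftarrow x_0$ and $v_{-1}\leftarrow x_0$
\STATE (D) Set $j_t=J$ for all $t$.
\STATE (R) Draw $j_0,\dots,j_{T-1}$ independently from $\pi$. Redraw all of them until \eqref{eq:budget} holds.
\FOR{$t=0$ \textbf{to} $T-1$}
\STATE $u^0\leftarrow v_{t-1}$ and $u^j\leftarrow\Refine_t(u^{j-1},K_j)$ for $j=1,\dots,j_t+1$
\STATE (D) $v_t\leftarrow u^{J+1}$ and $y_{t+1}\leftarrow u^{J+1}$
\STATE (R) $v_t\leftarrow u^1$ and $y_{t+1}\leftarrow u^1+(u^{j_t+1}-u^{j_t})/\pi_{j_t}$
\STATE $x_{t+1}\leftarrow(1-\alpha_t)x_t+\alpha_tv_t$
\ENDFOR
\RETURN $x_T$
\end{algorithmic}
\end{algorithm}

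Every $x_t$ is a convex combination of $x_0$ and answers to sub-problems.

\subsection{Convergence results}

We begin with the construction of stabilizers. The first lemma is a form of the construction in \cite{Ya17}.

\begin{lemma}[Piecewise linear square]\label{l:square}
For $R>0$ and an integer $\ell\ge0$ there is a convex piecewise linear $q_{R,\ell}:\rr\to\rr$ of order at most $\ell$ with
\[
r^2\le q_{R,\ell}(r)\le r^2+4^{-\ell}R^2\qquad\text{for }|r|\le R.
\]
\end{lemma}
\begin{proof}
Put $r_0=r$, $r_i=|r_{i-1}|-2^{-i}R$ and
\[
q_{R,\ell}(r)=4^{-\ell}R^2+\sum_{i=1}^\ell\big(2^{1-i}Rr_i+4^{-i}R^2\big).
\]
The $i$-th summand equals $r_{i-1}^2-r_i^2$, so $q_{R,\ell}(r)=r^2+4^{-\ell}R^2-r_\ell^2$. For $|r|\le R$, induction gives $|r_i|\le2^{-i}R$, which proves both inequalities.

For convexity let $\ell\ge1$, $g_\ell(r)=2^{1-\ell}r$ and $g_i(r)=2^{1-i}r+g_{i+1}(|r|-2^{-i-1}R)$. By backward induction, $g_i$ is convex with all slopes in $(0,2^{2-i})$. Up to a constant, $q_{R,\ell}(r)$ equals $Rg_1(|r|-R/2)$, so it is convex.
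\end{proof}

Let $W=\E\max_{d\in C-C}\langle g,d\rangle$ with $g$ a standard Gaussian vector. Testing with $\pm d$ for a longest $d\in C-C$ shows $W\ge\sqrt{2/\pi}\,D$. For a polytope with $V$ vertices, the standard bound on the maximum of $V^2$ Gaussian variables gives
\begin{equation}\label{eq:width}
W\le2D\sqrt{\ln V}.
\end{equation}

\begin{lemma}[Stabilizers]\label{l:stab}
\leavevmode
\begin{enumerate}
\item[(a)] For every integer $\ell\ge0$ there is an explicit $(n\ell,4^{-\ell}nD^2)$-stabilizer.
\item[(b)] There is an absolute constant $c_0\ge1$ such that, for all integers $k\ge1$ and all $\zeta\ge1$, an explicit random function of order at most $m=k(\lceil\log_2k\rceil+1)$ is an $(m,\delta)$-stabilizer with probability at least $1-e^{-\zeta^2}$, where $\delta=505c_0^2(W+\zeta D)^2/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $Q(d)=\sum_{i=1}^nq_{D,\ell}(d_i)$.

For (b), let $S\in\rr^{k\times n}$ have independent Gaussian entries with mean $0$ and variance $1/k$. The matrix deviation inequality \cite[Theorem~1.4]{LMPV}, applied to $C-C$, states that with probability at least $1-e^{-\zeta^2}$,
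\[
\big|\|Sd\|-\|d\|\big|\le\theta:=c_0\frac{W+\zeta D}{\sqrt k}\qquad\text{for all }d\in C-C.
\]
Put $R=2\sqrt k\,\theta$, $\ell=\lceil\log_2k\rceil+1$ and
\[
Q(d)=251\theta^2+1.004\sum_{i=1}^kq_{R,\ell}\big((Sd)_i\big).
\]
On the above event, $|(Sd)_i|\le D+\theta\le R$. Since $k4^{-\ell}R^2\le\theta^2$, the sum lies between $\|Sd\|^2$ and $\|Sd\|^2+\theta^2$. Now apply $(r+\theta)^2\le1.004r^2+251\theta^2$ with $r=\|Sd\|$ and with $r=\|d\|$. This gives
\[
\|d\|^2\le Q(d)\le251\theta^2+1.004\big(1.004\|d\|^2+252\theta^2\big)\le1.01\|d\|^2+505\theta^2.\qedhere
\]
\end{proof}

\begin{remark}
The functions $g_i$ in the proof of Lemma~\ref{l:square} are increasing. In a minimization problem, the equation for $r_i$ can therefore be relaxed to $r_i\ge\pm r_{i-1}-2^{-i}R$. If $C$ and the epigraph of the model are described by linear inequalities, our sub-problem is thus a single linear program, with $m$ more variables and $2m$ more inequalities than that of ASFW.
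\end{remark}

Let $p_t$ be the minimizer of $\Phi_t$ over $C$ and let $e_t(v)=\Phi_t(v)-\Phi_t(p_t)$. Convexity of $\phi_t$ gives, for $w\in C$ and $\beta\in[0,1]$,
\begin{equation}\label{eq:sc}
e_t\big(w+\beta(p_t-w)\big)\le(1-\beta)e_t(w)-\beta(1-\beta)\|w-p_t\|^2.
\end{equation}
The left-hand side is non-negative. Dividing by $1-\beta$ and letting $\beta\to1$ yields
\begin{equation}\label{eq:growth}
\|w-p_t\|^2\le e_t(w).
\end{equation}
In proofs concerning a single round we omit the index $t$ from $\phi,\psi,\Phi,e,p$.

\begin{lemma}[Inner progress]\label{l:refine}
The point $u^+=\Refine_t(u,K)$ lies in $C$ and satisfies
\begin{equation}\label{eq:refine}
e_t(u^+)\le\frac1{64}\|u-p_t\|^2+\frac{5(1+\epsilon)\delta}K.
\end{equation}
\end{lemma}
\begin{proof}
Fix $i$ and $v\in C$, and write $w=w_i$, $\beta=\beta_i$, $d=v-w$. Expanding the square in $\Phi$ shows that $\Gamma(v):=M_i(v)+\|w-y_t\|^2-\Phi(w+\beta d)$ equals
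\[
\psi_w(w+\beta d)-\phi(w+\beta d)+\beta^2\big((1+\kappa)Q(d)-\|d\|^2\big).
\]
By \eqref{eq:model}, the first difference is at most $\kappa\beta^2\|d\|^2$ in absolute value. Definition~\ref{def:stab} and $1.01(1+\kappa)-1+\kappa\le1/64$ give
\[
0\le\Gamma(v)\le\beta^2\Big(\frac{\|d\|^2}{64}+(1+\kappa)\delta\Big).
\]
We use the left inequality for $v=\bar v_i$ and the right one for $v=p$. Together with $M_i(\bar v_i)\le M_i(p)+\epsilon\beta^2\delta$ and \eqref{eq:sc}, they imply
\[
e(w_{i+1})\le(1-\beta)e(w_i)+\Big(\frac{\beta^2}{64}-\beta(1-\beta)\Big)\|w_i-p\|^2+\beta^2(1+\kappa+\epsilon)\delta.
\]
The coefficient of $\|w_i-p\|^2$ equals $1/64$ for $i=0$. It is negative for $i\ge1$, because then $\beta\le2/3$. Multiplying by $A_i$ and summing over $i<K$, we obtain
\[
K(K+1)e(w_K)\le\frac2{64}\|u-p\|^2+4K(1+\kappa+\epsilon)\delta,
\]
and \eqref{eq:refine} follows.
\end{proof}

The remaining analysis uses the inner routine only through $u^+\in C$ and \eqref{eq:refine}. In each round we regard all of $u^0,\dots,u^{J+1}$ as defined, whether or not they are computed. Put
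\[
\eta=\frac{(1+\epsilon)D^2}{JT},\qquad\xi=\frac{\sqrt{2(1+\epsilon)}\,D}T.
\]

\begin{lemma}[One round]\label{l:round}
Let $r=\|v_{t-1}-p_t\|$ and $B_j=64^{-j}r^2+2^{1-j}\eta$. Then
\begin{equation}\label{eq:levels}
\|u^j-p_t\|^2\le e_t(u^j)\le B_j\quad(1\le j\le J+1),\qquad B_{J+1}\le\xi^2.
\end{equation}
Moreover, in both variants and for every $w\in C$,
\begin{multline}\label{eq:round}
\frac{A_t}\lambda\big(f(x_{t+1})-f(w)\big)+\|w-u^{J+1}\|^2\\
\le\frac{A_{t-1}}\lambda\big(f(x_t)-f(w)\big)+\|w-y_t\|^2-\|v_t-y_t\|^2+e_t(v_t)+2D\xi.
\end{multline}
\end{lemma}
\begin{proof}
By \eqref{eq:refine} and the choice of $K_j$, we have $e(u^j)\le\|u^{j-1}-p\|^2/64+2^{-j}\eta$. Since $\|u^0-p\|^2\le B_0$ and $B_{j-1}/64+2^{-j}\eta\le B_j$, the first part of \eqref{eq:levels} follows by induction with \eqref{eq:growth}. The second part follows from $r\le D$ and $2^{-J}\le1/T$.

Convexity of $f$ gives
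\[
\Phi(w)\le\frac{A_{t-1}f(x_t)+(A_t-A_{t-1})f(w)}\lambda+\|w-y_t\|^2.
\]
By \eqref{eq:growth} and $\Phi(p)=\Phi(v_t)-e(v_t)$, we also have
\[
\Phi(w)\ge\frac{A_t}\lambda f(x_{t+1})+\|v_t-y_t\|^2-e(v_t)+\|w-p\|^2.
\]
Finally, $w$, $p$ and $u^{J+1}$ lie in $C$, so
\[
\|w-u^{J+1}\|^2-\|w-p\|^2\le2D\|u^{J+1}-p\|\le2D\xi.
\]
The three inequalities combine to \eqref{eq:round}.
\end{proof}

\begin{theorem}[Convergence of accelerated ASFW]\label{thm:main}
Let $f$ be convex on $C$ and satisfy \eqref{eq:approx}. Let $Q$ be an $(m,\delta)$-stabilizer, $T\ge2$, $\epsilon\ge0$ and $\lambda=1600\gamma$.
\begin{enumerate}
\item[(D)] The deterministic variant performs at most $2JT+40JT^3\delta/D^2$ iterations, and
\[
f(x_T)-f(x^*)\le G_T\le\frac{5\lambda D^2}{T^2}(1+\epsilon).
\]
The gap $G_T$ is computable with one linear minimization:
\begin{multline*}
G_T=\frac\lambda{A_{T-1}}\Big(\max_{w\in C}\big\{\|w-y_0\|^2-\|w-y_T\|^2\big\}\\
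-\sum_{t<T}\|y_{t+1}-y_t\|^2+4(1+\epsilon)D^2\Big).
\end{multline*}
\item[(R)] The randomized variant performs at most $16T+160J^2T^2\delta/D^2$ iterations, within at most $12T$ calls of $\Refine$, and
\[
\E f(x_T)-f(x^*)\le\frac{44\lambda D^2}{T^2}(1+\epsilon).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(D) Here $v_t=y_{t+1}=u^{J+1}$ and $e_t(v_t)\le\xi^2$. Since $T\ge2$,
\begin{equation}\label{eq:xi}
T\xi^2\le(1+\epsilon)D^2,\qquad2TD\xi\le3(1+\epsilon)D^2.
\end{equation}
Summing \eqref{eq:round} over $t<T$ with $w=x^*$ therefore gives $h(x_T)\le G_T$. The function maximized in $G_T$ is affine in $w$ and at most $D^2$, which proves the upper bound. As $2^J<2T$, each round takes
\[
\sum_{j=1}^{J+1}K_j\le J+1+5\cdot2^{J+2}JT\frac\delta{D^2}\le2J+40JT^2\frac\delta{D^2}
\]
iterations.

(R) We first analyze the method with independent levels, that is, without redrawing. Let $\E_t$ denote the expectation given $j_0,\dots,j_{t-1}$. These levels determine $y_t$, the points $u^0,\dots,u^{J+1}$ of round $t$, and hence $v_t=u^1$ and $x_{t+1}$. The correction in $y_{t+1}$ telescopes in expectation, so $\E_ty_{t+1}=u^{J+1}$.

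With the notation of Lemma~\ref{l:round}, put
\[
\Sigma=\sum_{j=1}^J2^jB_j\le\frac{r^2}{31}+2J\eta.
\]
By \eqref{eq:levels}, $\|u^{j+1}-u^j\|^2\le2B_{j+1}+2B_j\le4B_j$. Since $1/\pi_j\le2^j$,
\[
\sigma^2:=\E_t\|y_{t+1}-v_t\|^2=\sum_{j=1}^J\frac{\|u^{j+1}-u^j\|^2}{\pi_j}\le4\Sigma.
\]
The conditional variance of $y_{t+1}$ is at most $\sigma^2$, and so
\[
\E_t\|x^*-y_{t+1}\|^2\le\|x^*-u^{J+1}\|^2+\sigma^2.
\]

Now consider the potential
\[
H_t=\frac{A_{t-1}}\lambda h(x_t)+\|x^*-y_t\|^2+\|y_t-v_{t-1}\|^2,\qquad H_0\le D^2.
\]
Inequality \eqref{eq:round} with $w=x^*$ and $e_t(v_t)\le B_1$ yields
\[
\E_tH_{t+1}\le H_t-\|y_t-v_{t-1}\|^2-\|v_t-y_t\|^2+B_1+2\sigma^2+2D\xi.
\]
The triangle inequality along $v_{t-1},y_t,v_t,p_t$ gives
\[
\frac{r^2}3\le\|y_t-v_{t-1}\|^2+\|v_t-y_t\|^2+B_1.
\]
Using $2B_1\le\Sigma$, $\sigma^2\le4\Sigma$ and $9/31<1/3$, we conclude that
\[
\E_tH_{t+1}\le H_t-\frac{r^2}3+9\Sigma+2D\xi\le H_t+18J\eta+2D\xi.
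\]
Summation and \eqref{eq:xi} give $\E H_T\le22(1+\epsilon)D^2$. Hence $\E h(x_T)\le22(1+\epsilon)\lambda D^2/T^2$ for independent levels.

It remains to account for the redrawing. Level $j$ is executed in a given round with probability at most $2^{2-j}$. Thus the expected number of iterations per round is at most
\[
\sum_{j=1}^{J+1}2^{2-j}\Big(1+5\cdot2^jJT\frac\delta{D^2}\Big)\le4+40J^2T\frac\delta{D^2}.
\]
Also $\E(j_t+1)\le3$. By Markov's inequality, each condition in \eqref{eq:budget} fails with probability at most $1/4$. Redrawing therefore conditions on an event of probability at least $1/2$. Since $h(x_T)\ge0$, this at most doubles its expectation.
\end{proof}

We now express the result in the total number $N$ of iterations, which is the quantity in \eqref{eq:old}.

\begin{corollary}[Accelerated rates]\label{cor:rates}
There is an absolute constant $c$ with the following property. Let $f$ be convex on $C$ and satisfy \eqref{eq:approx}, and let $N\ge2$. With at most $N$ abs-linearizations and $N$ sub-problems of order $s+m$, one can compute a point $x\in C$ with any one of these guarantees.
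\begin{enumerate}
\item[(a)] For $m=n\lceil\log_2(N\sqrt n)\rceil$,
\[
\E h(x)\le c(1+\epsilon)\frac{\gamma D^2}{N^2}.
\]
\item[(b)] For the same $m$, deterministically and with a computable gap $G$,
\[
h(x)\le G\le c(1+\epsilon)\frac{\gamma D^2\log^2N}{N^2}.
\]
\item[(c)] For any integer $k\ge1$ and $m=k(\lceil\log_2k\rceil+1)$,
\[
\E h(x)\le c(1+\epsilon)\gamma\Big(\frac{D^2}{N^2}+\frac{(W^2+D^2\log N)\log^2N}{kN}\Big).
\]
\end{enumerate}
In particular, on a polytope with $V$ vertices the rate in (a) is attained with $m=\tO(N\log V)$.
\end{corollary}
\begin{proof}
Let $\Lambda=\lceil\log_2N\rceil$. We first perform one iteration of ASFW, which by \eqref{eq:old} gives a point with certified gap at most $4(1+\epsilon)\gamma D^2$. If the number $\tau$ specified below is smaller than $2$, this point already meets the claim. Otherwise we also run Algorithm~\ref{alg:main} with $T=\lfloor\tau\rfloor\ge\tau/2$, so that $J\le\Lambda$, and return the better of the two points.

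For the randomized variant take
\[
\tau=\min\Big\{\frac N{64},\ \frac D\Lambda\sqrt{\frac N{640\,\delta}}\Big\}.
\]
By Theorem~\ref{thm:main}, it performs at most $N/2$ iterations and
\[
\E h(x)=\cO\Big((1+\epsilon)\gamma\Big(\frac{D^2}{N^2}+\frac{\delta\Lambda^2}N\Big)\Big).
\]
Lemma~\ref{l:stab}(a) with $\ell=\lceil\log_2(N\sqrt n)\rceil$ gives $\delta\le D^2/N^2$, which proves (a). For (c), use Lemma~\ref{l:stab}(b) with $\zeta=\sqrt{2\ln N}$, independently of the levels. The construction fails with probability at most $1/N^2$. In that case the iteration count is unaffected and $h(x)\le4(1+\epsilon)\gamma D^2$, so (c) follows.

For (b), take the stabilizer from (a) and $\tau=N/(84\Lambda)$. The deterministic variant then performs at most $42JT\le N/2$ iterations, and Theorem~\ref{thm:main} gives the bound.

The last assertion follows from (c) and \eqref{eq:width} with $k=\lceil N\Lambda^2\ln(VN)\rceil$.
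\end{proof}

\begin{remark}
The method needs the horizon and the values of $\gamma$, $D$ and, in (c), $W$. Upper bounds can be used in their place. Unlike $\mathcal C_f$, these quantities are not affine invariant, and our constants are large. Running ASFW alongside, and keeping the best point and the best lower bound, doubles the cost and gives the minimum of the left-hand side of \eqref{eq:old} and the new bound.
\end{remark}

Finally, we consider sub-problems of essentially the original size. Their number cannot be reduced to $o(1/\rho)$ for accuracy $\rho$, as Section~\ref{sec:lower} shows, but the number of abs-linearizations can. The next corollary extends the sliding result of \cite{VDJF} to models such as those in Example~\ref{ex}, at the cost of randomization and a logarithmic factor.

\begin{corollary}[Reusing abs-linearizations]\label{cor:slide}
In addition to the standing assumptions, suppose that
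\begin{enumerate}
\item[(A)] $f_{PL,\cx}$ is convex on $C$ for every $\cx\in C$, or
\item[(B)] $f$ is convex and satisfies \eqref{eq:approx} on $\{x:\operatorname{dist}(x,C)\le D\}$.
\end{enumerate}
Then the error bound of Theorem~\ref{thm:main}(R) can be attained with at most $12T$ abs-linearizations and $16T+160J^2T^2$ sub-problems. In case (A), each sub-problem consists of one model and a linear term, and has order $s$. In case (B), it has order $\cO(s\log(sT))$.
\end{corollary}
\begin{proof}
We put $\delta=D^2$ and replace Algorithm~\ref{alg:refine} by a routine that achieves \eqref{eq:refine} with $K$ sub-problems and the single model $\psi=\psi_{t,u}$. For this we construct a piecewise linear $\tilde\psi$ and a convex $\chi$ such that, on $C$,
\begin{equation}\label{eq:sandwich}
\psi(v)-\kappa\|v-u\|^2\le\chi(v)\le\tilde\psi(v)\le\psi(v)+\kappa\|v-u\|^2+\frac{\kappa D^2}K.
\end{equation}
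In case (A), which includes $s=0$, take $\chi=\tilde\psi=\psi$.

In case (B), write $\psi(v)=a^Tv+\hat\psi(Zv)$ as in \eqref{eq:ridge}. Let $P$ be the orthogonal projector onto the row space of $Z$, and let $o_1,\dots,o_{s'}$, $s'\le s$, be an orthonormal basis of this space. With $\ell=\lceil\log_4(sK)\rceil$, put
\begin{align*}
\tilde\psi(v)&=\psi(v)+\kappa\sum_{i=1}^{s'}q_{D,\ell}\big(\langle o_i,v-u\rangle\big),\\
\chi(v)&=\phi\big(u+P(v-u)\big)+a^T(I-P)(v-u).
\end{align*}
The point $X_t(u+P(v-u))$ is within distance $D$ of $C$. Hence $\chi$ is convex on $C$, and \eqref{eq:model} applies at $u+P(v-u)$. Since $\psi(v)=\psi(u+P(v-u))+a^T(I-P)(v-u)$, we get $|\chi(v)-\psi(v)|\le\kappa\|P(v-u)\|^2$. Lemma~\ref{l:square} now gives \eqref{eq:sandwich}. The order of $\tilde\psi$ is at most $s(1+\ell)$, and $K\le K_{J+1}\le20JT^2$.

The routine is the generalized conditional gradient method, see \cite{Ne18}. Starting from $w_0=u$, let $\bar v_i$ minimize $\tilde\psi(v)+2\langle w_i-y_t,v\rangle$ over $C$ up to $\epsilon\beta_iD^2$, set $w_{i+1}=(1-\beta_i)w_i+\beta_i\bar v_i$, and return $w_K$. For the analysis define $\bar\psi_0=0$, $\bar\psi_{i+1}=(1-\beta_i)\bar\psi_i+\beta_i\tilde\psi(\bar v_i)$ and
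\[
E_i=\bar\psi_i+\|w_i-y_t\|^2-\tilde\psi(p)-\|p-y_t\|^2.
\]
We expand $\|w_{i+1}-y_t\|^2$, compare $\bar v_i$ with $p$, and use $2\langle w_i-y_t,p-w_i\rangle\le\|p-y_t\|^2-\|w_i-y_t\|^2$. This yields
\[
E_{i+1}\le(1-\beta_i)E_i+(1+\epsilon)\beta_i^2D^2.
\]
Multiplying by $A_i$ and summing gives $E_K\le4(1+\epsilon)D^2/K$.

Jensen's inequality and $\chi\le\tilde\psi$ give $\chi(w_K)\le\bar\psi_K$. With $r=\|u-p\|$, inequalities \eqref{eq:model} and \eqref{eq:sandwich} therefore imply
\[
\phi(w_K)\le\bar\psi_K+2\kappa\|w_K-u\|^2,\qquad\tilde\psi(p)\le\phi(p)+2\kappa r^2+\frac{\kappa D^2}K.
\]
By \eqref{eq:growth}, $\|w_K-u\|^2\le2e(w_K)+2r^2$. Altogether,
\[
(1-4\kappa)e(w_K)\le6\kappa r^2+\frac{(4(1+\epsilon)+\kappa)D^2}K.
\]
For $\kappa=1/400$ this implies \eqref{eq:refine} with $\delta=D^2$. The proof of Theorem~\ref{thm:main}(R) now applies unchanged.
\end{proof}

For fixed $\epsilon$, an expected gap $\rho\le\gamma D^2$ thus costs $\cO(\sqrt{\gamma D^2/\rho})$ abs-linearizations and $\tO(\gamma D^2/\rho)$ sub-problems.

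\section{Lower bounds}\label{sec:lower}

For $s=0$, an abs-linearization consists of a function value and a gradient. By \cite[Theorem~7]{WS16}, applied with two summands, every randomized method needs $\Omega(\sqrt{\gamma D^2/\rho})$ such evaluations to reach expected gap $\rho$ for some convex function with $2\gamma$-Lipschitz gradient on a Euclidean ball of diameter $D$ and sufficiently large dimension. Hence Corollary~\ref{cor:rates}(a) and the number of abs-linearizations in Corollary~\ref{cor:slide} are optimal up to constants over the class of all compact convex sets, whatever sub-problems are allowed.

To bound the number of sub-problems, we extend the model of \cite{La13}. A \emph{method of order $m$} receives $x_0\in C$, submits $N$ sub-problems of order $m$ to an exact solver, and returns a point in the convex hull of $x_0$ and the answers. It may be adaptive and randomized, and it may know $f$ completely. ASFW, its heavy ball variant and the methods of Section~\ref{sec:alg} are of this kind, for the respective orders.

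\begin{theorem}[Lower bound for sub-problems of order $m$]\label{thm:lower}
Let $N\ge1$, $m\ge0$ and $\nu\ge1$ be integers, and let $n=2\nu(N+1)(m+1)$. Let $f(x)=\|x\|^2$, so that $s=0$ and $\gamma=1$. There are a polytope $C\subset\rr^n$ with
\[
\frac{2\nu}\pi\le\frac{W^2}{D^2}\le4\nu\ln n,
\]
a point $x_0\in C$ and an exact solver such that every output $x$ of every method of order $m$ satisfies
\[
h(x)\ge\frac{\gamma D^2}{4(N+1)}\cdot\frac\nu{\nu+m}\ge\frac\gamma{8(N+1)}\min\Big\{D^2,\frac{W^2}{4m\ln n}\Big\}.
\]
For $m=0$ the minimum is read as $D^2$.
\end{theorem}
\begin{proof}
Split the coordinates into $\nu$ blocks of length $n_0=2(N+1)(m+1)$. Let $C$ consist of all $x\ge0$ whose entries sum to $\nu^{-1/2}$ in each block. Then $D^2=2$ and $C$ has $n_0^\nu$ vertices, so \eqref{eq:width} gives the upper bound on $W$. The set $C-C$ contains all vectors with blocks $\pm\nu^{-1/2}(1,-1,0,\dots,0)$, which gives the lower bound. The barycenter of $C$ minimizes $f$, with value $1/n_0$.

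We claim that every function $g$ of order at most $m$ has a minimizer over $C$ with at most $\nu+m$ non-zero entries. Write $g$ as in \eqref{eq:ridge} and let $\bar x$ be any minimizer. On the polytope $\{x\in C:Zx=Z\bar x\}$ the function $g$ is affine, so some vertex of this polytope also minimizes $g$ over $C$. The polytope is described by $x\ge0$ and $\nu+m$ equations. Its vertices therefore have at most $\nu+m$ non-zero entries, as claimed.

Let the solver always return such a minimizer, and let $x_0$ be a vertex of $C$. Then the output $x$ has at most $(N+1)(\nu+m)$ non-zero entries, and they sum to $\sqrt\nu$. The Cauchy--Schwarz inequality and $\nu+m\le\nu(m+1)$ give
\[
h(x)\ge\frac\nu{(N+1)(\nu+m)}-\frac1{n_0}\ge\frac\nu{2(N+1)(\nu+m)}.
\]
This is the first inequality. The second follows from $\nu/(\nu+m)\ge\frac12\min\{1,\nu/m\}$ and $\nu D^2\ge W^2/(4\ln n)$.
\end{proof}

For $\nu=1$ the set $C$ is a simplex, and the rate $\cO(\gamma D^2/N^2)$ requires $m=\Omega(N)$. This matches Corollary~\ref{cor:rates} up to logarithms. Varying $\nu$ covers all scales of $W/D$. Throughout the range $m\le NW^2/D^2$, the smaller of \eqref{eq:old} and \eqref{eq:new} agrees with Theorem~\ref{thm:lower} up to logarithms. For $\nu\ge m$ the lower bound is of order $\gamma D^2/N$, so the number of sub-problems in Corollary~\ref{cor:slide} is nearly optimal as well.

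\section{Summary and outlook}

With one abs-linearization and one piecewise linear sub-problem per iteration, convex abs-smooth functions can be minimized at the optimal rate $\cO(1/N^2)$ in expectation, and with a deterministic certificate of order $\log^2N/N^2$. No convexity or underestimation property of the models is needed. The passage from $1/N$ to $1/N^2$ is governed by the order of the sub-problems and the Gaussian width of the feasible set, and our bounds for it match up to logarithms.

We do not know whether the logarithm in the deterministic bound can be removed, or whether Corollary~\ref{cor:slide} holds without (A) and (B). We also do not claim that the term $\gamma D^2/N^2$ is optimal on each individual set. On the $\ell_1$-ball, smooth functions admit the rate $\tO(1/N^3)$ in the number of gradients \cite{Lo26,MBGM}, and it would be interesting to know whether sub-problems of order $\tO(N^2)$ give this rate per iteration. Finally, our results are theoretical. Smaller constants, adaptivity to $\gamma$ and a numerical comparison with ASFW are left for future work.

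\end{document}
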